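# Fast Stochastic Rates with Unpenalized Offsets via Periodic Refitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard support vector machine penalizes its weights but not its bias. Its objective is therefore not strongly convex, and the $O(1/(\lambda T))$ analysis of stochastic gradient descent does not apply. We determine the minimax rates for this problem. For features of norm at most $G$, the weights can be learned at rate $\Theta(G^2/(\lambda T))$, whereas the weight–bias pair has rate $\Theta(G^2/(\lambda T)+T^{-1/2})$. Both rates are attained by stochastic gradient descent in epochs, with the bias refitted at the start of each epoch. For $K$ unpenalized features with values in a set $\mathcal Z$, the minimax rate for the weights is $(G^2/\lambda)\min\{1,\chi(\mathcal Z)^2/T\}$ up to a factor $O(K^2)$, where $\chi$ is a condition number of the kind used in linear programming. Intercepts and categorical effects thus preserve the fast rate, while an intercept together with one continuous covariate destroys it. The same method attains the optimal rate $\Theta(G^2/(\lambda\alpha T))$ for regularized conditional value-at-risk at level $\alpha$, and extends to spectral risks. No smoothness or density assumption is needed.

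## 1 Introduction

The support vector machine (SVM) minimizes
$$
F(w,b)=\frac\lambda2\|w\|^2+\mathbb E\big(1-y(\langle w,x\rangle+b)\big)_+ . \tag{1}
$$
Without the bias $b$, stochastic gradient descent (SGD) solves this problem at rate $O(1/(\lambda T))$, independently of the size of the training set (Shalev-Shwartz et al., 2011; Hazan and Kale, 2014). With the bias, the objective can be piecewise linear in one direction, and the available guarantee for SGD drops to $O(T^{-1/2})$ (Shalev-Shwartz et al., 2011; Lee and Wright, 2011). Deleting or penalizing the bias restores the fast rate but changes the solution. We ask how much of the slowdown is inherent.

The same question arises whenever a strongly convex penalty omits some variables. Examples include intercepts in quantile regression, fixed effects in panel models, and the threshold in the variational formula for conditional value-at-risk (CVaR). We call such variables *offsets*. The quality of the weights is measured by the profiled objective $J(w)=\inf_bF(w,b)$. This function is strongly convex, but one sample does not provide an unbiased subgradient of it. Moreover, $T$ samples determine the offset only up to objective error $T^{-1/2}$.

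That error need not reach the weights. An offset fitted on $n$ samples is exactly optimal for a population objective with an additional linear term of size $n^{-1/2}$. We show that such a term changes $J$ by a function whose *Lipschitz constant* is of order $\chi n^{-1/2}$, where $\chi$ depends only on the possible values of the unpenalized features. Strong convexity then squares the error. We also show that optimal offsets move in a Lipschitz manner with the weights. Refitting therefore localizes the offsets as the weights converge, even where the objective is flat.

Our contributions are:

- For the SVM with an unpenalized bias, we determine the minimax rates for the weights and for the pair, up to absolute constants. The algorithm uses each sample once and spends $O(d)$ amortized time on it.
- For Lipschitz convex losses, we characterize which unpenalized features admit a $1/T$ rate. For fixed $K$, the minimax excess of $J$ has order $(G^2/\lambda)\min\{1,\chi^2/T\}$. For $K$ group intercepts, the cost is linear in $K$ up to a logarithm.
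- For regularized CVaR, we obtain the minimax rate in all parameters. For spectral risks, we obtain a $1/T$ rate that is independent of the dimension, the training-set size, the number of thresholds, and the range of the loss.

Section 3 gives the algorithm and its general guarantee. Section 4 states the applications and lower bounds. All proofs appear in the appendix.

## 2 Related work

**SVM training with a bias.** Shalev-Shwartz et al. (2011) identify the loss of strong convexity and discuss several workarounds. Besides penalizing the bias or accepting the slow rate, they consider profiling it on large batches and searching for it in an outer loop. The outer loop calls the solver logarithmically many times and compares objective values to accuracy $\varepsilon$. The cost of these comparisons matters: by Theorem 4.1, no method finds an $\varepsilon$-optimal pair from $o(\varepsilon^{-2})$ samples. Our method finds the weights without this cost and finds the pair without logarithmic overhead. Lee and Wright (2011) analyze SGD directly on (1) and obtain a $T^{-1/2}$ bound that depends on the range of the bias. Accelerated batch methods, such as that of Saha et al. (2009), make a full pass in every iteration.

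**Auxiliary variables and risk measures.** For smooth LogSumExp objectives, Iashchinskaia and Gladin (2026) prove an $O(\log T/T)$ rate with a regularizer on the original variable alone. Their proof uses the curvature of softplus in the auxiliary directions, which hinge and CVaR objectives lack. We use their device of a weighted norm on the auxiliary variables.

Levy et al. (2020) show that convex CVaR minimization has complexity $\widetilde\Theta(1/(\alpha\varepsilon^2))$. Their multilevel gradient estimator can also be supplied to a strongly convex solver. This gives our CVaR rate up to logarithmic factors involving a bound on the loss, and we remove those factors. For regularized spectral risks, the minibatch guarantee of Mehta et al. (2023) has a nonvanishing bias term. Their variance-reduced method and the method of Ge and Jiang (2025) require full passes.

**Techniques.** The epoch schedule is that of Hazan and Kale (2014). Lemma A.1 adapts the proximity arguments of Cook et al. (1986) and Hochbaum and Shanthikumar (1990). The quantity $\chi$ is an $\ell_1$ version of the condition measures surveyed by Ekbatani et al. (2022). Zhu et al. (2016) measure statistical difficulty through perturbations of the gradient. Davis and Drusvyatskiy (2018) find points near approximately stationary ones by recursive regularization, at a polylogarithmic cost. Our refitting step instead relies on uniform convergence of subdifferentials, which Ruan (2024) studies in greater generality.

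## 3 Stochastic optimization with unpenalized offsets

Let $W\subset\mathbb R^d$ be a closed convex set containing $0$. For $w\in W$ and $b\in\mathbb R^K$, we consider two families of objectives.

**Linear models (L).** An example is $\xi=(x,z,y)$, where $\|x\|\le G$ and $z$ lies in a compact set $\mathcal Z$ spanning $\mathbb R^K$. The loss $\varphi(\cdot\,;y)$ is convex, nonnegative and $1$-Lipschitz, with $\mathbb E\varphi(0;y)<\infty$. The objective is
$$
F(w,b)=\frac\lambda2\|w\|^2+\mathbb E\,\varphi(\langle w,x\rangle+\langle z,b\rangle;y). \tag{2}
$$

**Spectral risks (R).** The loss $\ell(w;\xi)$ is integrable, and is convex in $w$ with subgradients of norm at most $G$. For levels $\alpha_k\in(0,1]$ and weights $c_k>0$ summing to one, set
$$
F(w,b)=\frac\lambda2\|w\|^2+\sum_{k=1}^Kc_k\left\{\frac{\mathbb E(\ell(w;\xi)+b_k)_+}{\alpha_k}-b_k\right\},
\qquad \kappa=\sum_k\frac{c_k}{\alpha_k}. \tag{3}
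$$
The infimum of the $k$th bracket over $b_k$ is $\mathrm{CVaR}_{\alpha_k}(\ell(w;\xi))$ (Rockafellar and Uryasev, 2000). In this case $\mathcal Z$ denotes the standard basis of $\mathbb R^K$.

In both cases, let $J(w)=\inf_bF(w,b)$, with minimizer $w^\star$ and minimum $J^\star$. The function $J-\lambda\|\cdot\|^2/2$ is convex and $G$-Lipschitz. Hence
$$
\|w^\star\|\le \frac G\lambda,\qquad J(0)-J^\star\le\frac{G^2}{2\lambda},\qquad
J(w)-J^\star\ge\frac\lambda2\|w-w^\star\|^2. \tag{4}
$$
The algorithm therefore works on the intersection of $W$ with the ball of radius $G/\lambda$, which we again call $W$.

Define the condition number
$$
\chi=\chi(\mathcal Z)=\sup\Big\{\|a\|_1:\ \sum_{i=1}^Ka_iz_i\in\mathcal Z\ \text{ for some basis } z_1,\dots,z_K\in\mathcal Z\Big\}\in[1,\infty].
$$
It equals one when $\mathcal Z$ is a basis. In this section, assume $\chi<\infty$ and write $\Gamma=\chi G$.

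We measure offsets in the norm $\|b\|_P^2=b^\top Pb$, where $P=\sum_jp_jz_jz_j^\top\succ0$ for a finitely supported probability $p$ on $\mathcal Z$. The matrix $P$ and a complexity parameter $S$ are chosen as follows.

- In case (L), choose $p$ so that $z^\top P^{-1}z\le K$ on $\mathcal Z$. Such a $p$ exists by the theorem of Kiefer and Wolfowitz (1960). Set $S=K^2$. If $\mathcal Z$ is the standard basis, take $P=I/K$ and $S=K$.
- In case (R), take $p_k=c_k/(\alpha_k\kappa)$ and $S=\kappa$.

The algorithm starts from $w=0$ and runs epochs of size $n=1,2,4,\dots$. An epoch with input $w_0$ uses $2n$ fresh samples.

1. **Refit.** Use $n$ samples to minimize the empirical version of $F(w_0,\cdot)$. In case (L), any $b_0$ having an empirical subgradient of $P^{-1}$-norm at most $n^{-1/2}$ suffices. Such a point exists because the empirical objective is bounded below. In case (R), let $-b_{0,k}$ be the $\lceil\alpha_kn\rceil$th largest sampled loss.
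2. **Descend.** Set $\gamma=300/(\lambda n)$. For $t=0,\dots,n-1$, compute a single-sample subgradient $(g_w,g_b)$ at $(w_t,b_t)$ and update
$$
w_{t+1}=\operatorname{proj}_W(w_t-\gamma g_w),\qquad b_{t+1}=b_t-\gamma\Gamma^2P^{-1}g_b. \tag{5}
$$
3. **Average.** Pass $\bar w=n^{-1}\sum_{t<n}w_t$ to the next epoch.

Let $\widehat w_T$ be the output of the last epoch completed within $T$ samples. If $T<2\chi^2S$, return $0$ instead. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 3.1.** *In cases (L) and (R), for every $T\ge1$,*
$$
\mathbb E J(\widehat w_T)-J^\star\le C\,\frac{G^2}{\lambda}\min\left\{1,\frac{\chi^2S}{T}\right\}. \tag{6}
$$

By (4), this also bounds $\lambda\,\mathbb E\|\widehat w_T-w^\star\|^2/2$. Optimal offsets need not be unique or bounded, or even exist.

The proof rests on the following deterministic property. For $\delta\in\mathbb R^K$, write $F_\delta(w,b)=F(w,b)-\langle\delta,b\rangle$ and $J_\delta(w)=\inf_bF_\delta(w,b)$.

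**Proposition 3.2.** *Suppose $\delta\in\partial_bF(w_0,b_0)$. Then:*

1. *For every $w\in W$, the function $F_\delta(w,\cdot)$ has a minimizer $b$ with $\|b-b_0\|_P\le\Gamma\|w-w_0\|$.*
2. *The function $J_\delta-J$ is $\Gamma\|\delta\|_{P^{-1}}$-Lipschitz on $W$.*

Refitting produces a tilt $\delta$ of order $n^{-1/2}$. The first statement shows that SGD starts close to a minimizer of $F_\delta$ whenever $w_0$ is close to $w^\star$. The second shows that minimizing $J_\delta$ in place of $J$ costs only $O(1/n)$. Appendix A proves both results.

## 4 Minimax rates

The lower bounds below apply to every randomized estimator that observes $T$ independent examples in full.

### 4.1 The SVM with a bias

**Theorem 4.1.** *Let $\Lambda=G^2/\lambda$ and $d\ge\lceil\Lambda\rceil$. For the objective (1), with suprema over distributions satisfying $\|x\|\le G$ and $y\in\{\pm1\}$,*
$$
\inf_{\widehat w}\sup\ \mathbb E[J(\widehat w)-J^\star]\asymp\min\Big\{1,\frac\Lambda T\Big\},
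\qquad
\inf_{\widehat w,\widehat b}\sup\ \mathbb E[F(\widehat w,\widehat b)-J^\star]\asymp\min\Big\{1,\frac\Lambda T+\frac1{\sqrt T}\Big\}.
$$
*The implied constants are absolute, and the upper bounds hold in every dimension.*

The second rate is attained by one final refit. Its $T^{-1/2}$ term has no dependence on $\Lambda$, although the optimal bias can be large.

Each refit is a selection problem. If $n_+$ of the $n$ labels are positive, an empirical minimizer is the $\max\{1,n_+\}$th smallest value of $y_i-\langle w_0,x_i\rangle$. On a training set of size $N$, the final refit can instead use all examples. Thus, for $\varepsilon\le1$, a pair with expected error $\varepsilon$ is obtained in time
$$
O\big(d\,[\Lambda/\varepsilon+\min\{N,\varepsilon^{-2}\}]\big).
$$

### 4.2 General unpenalized features

Let $\mathfrak M_T(\mathcal Z)$ be the minimax value of $\mathbb E[J(\widehat w)-J^\star]$ in case (L) with unconstrained weights, maximized over the dimension and the loss.

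**Theorem 4.2.** *For every compact $\mathcal Z$ spanning $\mathbb R^K$ and every $T\ge1$,*
$$
c\min\Big\{1,\frac{\chi(\mathcal Z)^2}T\Big\}\le\frac\lambda{G^2}\,\mathfrak M_T(\mathcal Z)\le C\min\Big\{1,\frac{K^2\chi(\mathcal Z)^2}T\Big\}. \tag{7}
$$
*If $\mathcal Z$ is the standard basis and $2\le K\le T\le K^2$, then*
$$
\frac{cK}{T\log T}\le\frac\lambda{G^2}\,\mathfrak M_T(\mathcal Z)\le\frac{CK}T. \tag{8}
$$
*The upper bound in (8) holds for all $T$. Both lower bounds hold for the absolute loss with $d=1$.*

A uniform $1/T$ rate therefore holds exactly when $\chi(\mathcal Z)<\infty$. This includes every finite $\mathcal Z$. Totally unimodular designs, such as two-way fixed effects with one level dropped, have $\chi\le K$.

In contrast, $\chi(\{1\}\times[0,1])=\infty$, so the worst-case error for that design does not tend to zero. Bounding the responses does not restore the fast rate in general. For $\mathcal Z=[0,1]$, the same construction gives error $\Omega(G^2/(\lambda\sqrt T))$ with responses and optimal offsets bounded by $G^2/\lambda$.

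### 4.3 CVaR and spectral risks

**Theorem 4.3.** *In case (R), $T$ single-sample evaluations of the loss and its subgradient suffice for*
$$
\mathbb EJ(\widehat w_T)-J^\star\le C\,\frac{G^2}\lambda\min\{1,\kappa/T\}.
$$
*For CVaR at any level $\alpha$, where $\kappa=1/\alpha$, this bound is minimax optimal up to an absolute constant.*

Every spectral risk on $N$ training examples has the form (3), with $\kappa$ equal to $N$ times its largest weight. A descent step costs $O(d+K)$ operations in addition to the oracle call.

## 5 Limitations and conclusion

An unpenalized bias does not change the minimax rate for SVM weights. More generally, the cost of a fixed number of unpenalized features is determined by $\chi(\mathcal Z)$, and periodic refitting attains it.

The dependence on $K$ in (7) is not sharp, and (8) leaves a logarithmic gap. Our guarantees are in expectation, and the constants are not optimized. The SVM and CVaR refits store one scalar per sample. The general refit solves a $K$-dimensional convex problem. Losses that couple several scores nonseparably, such as the multinomial logistic loss, are not covered.

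## A General convergence analysis

This appendix proves Proposition 3.2, bounds the refitting error and the gradient noise, and then proves Theorem 3.1.

In both (2) and (3), the nonlinear dependence on $b$ is through terms $\psi(u(w;\xi)+\langle z,b\rangle)$. Here $\psi$ is convex and Lipschitz, $u$ is $G$-Lipschitz in $w$, and $z\in\mathcal Z$. Directional derivatives commute with expectation by dominated convergence.

### A.1 Stability of the offsets

**Lemma A.1.** *Fix $\nu>0$ and $\delta,b_0\in\mathbb R^K$. Let $b(w)$ minimize $\Phi_w(b)=F_\delta(w,b)+\frac\nu2\|b-b_0\|_P^2$. Then*
$$
\|b(w')-b(w)\|_P\le\Gamma\|w'-w\|.
$$

*Proof.* Put $\rho=G\|w'-w\|$, $q=b(w')-b(w)$, and $\mathcal N=\{z\in\mathcal Z:|\langle z,q\rangle|\le\rho\}$. We first show that no $e\ne0$ satisfies
$$
\langle z,e\rangle=0\quad(z\in\mathcal N),\qquad
\langle z,e\rangle\langle z,q\rangle\ge0\quad(z\in\mathcal Z\setminus\mathcal N). \tag{9}
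$$
Suppose otherwise. By optimality,
$$
\Phi_w'(b(w);e)+\Phi_{w'}'(b(w');-e)\ge0. \tag{10}
$$
We examine the contributions to this sum.

- Consider a loss term with $\langle z,e\rangle>0$. Then $\langle z,q\rangle>\rho$, so its argument at $(w',b(w'))$ strictly exceeds its argument at $(w,b(w))$. The left derivative of $\psi$ at the larger argument is at least its right derivative at the smaller one. The contribution is therefore nonpositive. The case $\langle z,e\rangle<0$ is symmetric, and terms with $\langle z,e\rangle=0$ contribute zero.
- The linear terms cancel.
- The quadratic term contributes $-\nu\sum_jp_j\langle z_j,q\rangle\langle z_j,e\rangle$. Every summand is nonnegative by (9). Since $P\succ0$, some support point has $\langle z_j,e\rangle\ne0$. That point lies outside $\mathcal N$, so its summand is positive.

The total is negative, contradicting (10).

For each $z$, condition (9) fails on an open set of vectors $e$. By compactness of the unit sphere, a finite set $\mathcal Z'\subset\mathcal Z$ already excludes every $e\ne0$. The polyhedron
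$$
Q=\big\{v:\ |\langle z,v\rangle|\le\rho\ \ (z\in\mathcal Z'\cap\mathcal N),\quad
\langle z,v\rangle\langle z,q\rangle\ge0\ \ (z\in\mathcal Z'\setminus\mathcal N)\big\}
$$
contains $q$ and has no nonzero recession direction. It is therefore a polytope.

At a vertex $v$, the active constraints include a basis $z_1,\dots,z_K\in\mathcal Z$ with $|\langle z_i,v\rangle|\le\rho$. The definition of $\chi$ gives $|\langle z,v\rangle|\le\chi\rho$ for all $z\in\mathcal Z$. By convexity the same holds for $q$, and hence $\|q\|_P\le\chi\rho$. ∎

*Proof of Proposition 3.2.* Let $b_\nu(w,t)$ and $H_\nu(w,t)$ be the minimizer and minimum of $F_{t\delta}(w,b)+\frac\nu2\|b-b_0\|_P^2$. The hypothesis gives $b_\nu(w_0,1)=b_0$, so Lemma A.1 yields
$$
\|b_\nu(w,1)-b_0\|_P\le\Gamma\|w-w_0\|.
$$
Any limit point as $\nu\downarrow0$ minimizes $F_\delta(w,\cdot)$. This proves the first claim.

The conjugate of a strongly convex function is continuously differentiable, with gradient equal to the optimizer. Thus
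$$
H_\nu(w,1)-H_\nu(w,0)=-\int_0^1\langle\delta,b_\nu(w,t)\rangle\,dt.
$$
By Lemma A.1, the right side is $\Gamma\|\delta\|_{P^{-1}}$-Lipschitz in $w$. As $\nu\downarrow0$, the two terms on the left converge to the finite values $J_\delta(w)$ and $J(w)$. This proves the second claim. ∎

### A.2 Refitting error and gradient noise

Set $M=0$ in case (L) and $M=\kappa$ in case (R).

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). A measurable VC-subgraph class with index $V$ and envelope $\bar f$ satisfies
$$
\mathbb E\sup_f\Big|\frac1n\sum_{i=1}^nf(X_i)-\mathbb Ef(X)\Big|^2\le\frac{CV\,\mathbb E\bar f(X)^2}n. \tag{11}
$$

**Lemma A.2.** *Fix $w_0$ and let $b_0$ be the refitted offset. The element $\delta\in\partial_bF(w_0,b_0)$ of least $P^{-1}$-norm satisfies*
$$
\mathbb E\|\delta\|_{P^{-1}}^2\le C\Big(\frac Sn+\frac{M^2}{n^2}\Big).
$$

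*Proof.* Write $h=F(w_0,\cdot)$ and let $\widehat h$ be its empirical version.

*Case (L).* Directional derivatives are the support functions of subdifferentials. The Hausdorff distance between $\partial h(b)$ and $\partial\widehat h(b)$ in the $P^{-1}$-norm is therefore at most
$$
D=\sup_{b}\ \sup_{\|e\|_P\le1}|\widehat h'(b;e)-h'(b;e)|.
$$
In particular, $\|\delta\|_{P^{-1}}\le n^{-1/2}+D$.

Given $\xi$, draw $\tau\in[-\infty,\infty]$ with
$$
\Pr(\tau\le t\mid\xi)=\tfrac12\big(1+\varphi'_+(\langle w_0,x\rangle+t;y)\big),\qquad t\in\mathbb R.
$$
This is possible because the right derivative $\varphi'_+$ is nondecreasing, right-continuous, and takes values in $[-1,1]$. The directional derivative of the sample loss at $b$ along $e$ is the conditional expectation of
$$
f_{b,e}(z,\tau)=\langle z,e\rangle(2\cdot\mathbf 1_{E}-1),\qquad
E=\{\tau<\langle z,b\rangle\}\cup\{\tau\le\langle z,b\rangle,\ \langle z,e\rangle\ge0\}.
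$$
The subgraph of $f_{b,e}$ is a fixed Boolean combination of five halfspace conditions, each from a class of VC dimension $O(K)$. The class thus has index $O(K)$. It is jointly Borel in its parameters and argument, and $|f_{b,e}|\le\|z\|_{P^{-1}}\le\sqrt K$. Conditional Jensen and (11) give $\mathbb ED^2\le CK^2/n$.

If $\mathcal Z$ is the standard basis, both subdifferentials are products of intervals. Apply the one-dimensional argument to coordinate $k$, with the indicator of group $k$ as envelope. Its uniform deviation satisfies $\mathbb ED_k^2\le C\Pr(\text{group }k)/n$. Since $P^{-1}=KI$, we obtain $\mathbb ED^2\le K\sum_k\mathbb ED_k^2\le CK/n$.

*Case (R).* Represent the sampled losses as $Q(U_i)$, with $Q$ nonincreasing and the $U_i$ independent and uniform on $(0,1)$. For $j=\lceil\alpha_kn\rceil$, we have $-b_{0,k}=Q(U_{(j)})$, where $U_{(j)}$ is the $j$th smallest uniform. For an independent loss $\ell$,
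$$
\Pr(\ell>-b_{0,k})\le U_{(j)}\le\Pr(\ell\ge-b_{0,k}).
$$
Hence $(c_k/\alpha_k)(U_{(j)}-\alpha_k)$ belongs to the $k$th interval of $\partial h(b_0)$.

The variable $U_{(j)}$ has mean $j/(n+1)$ and variance at most $j/(n+1)^2$. Since $j\le\alpha_kn+1$ and $|j-\alpha_k(n+1)|\le1$,
$$
\mathbb E(U_{(j)}-\alpha_k)^2\le\frac{\alpha_k}n+\frac2{n^2}.
$$
Multiply by $(c_k/\alpha_k)^2/p_k=\kappa c_k/\alpha_k$ and sum over $k$. This gives $\mathbb E\|\delta\|_{P^{-1}}^2\le\kappa/n+2\kappa^2/n^2$. ∎

For joint vectors, define a norm and its dual by
$$
\|(w,b)\|_\circ^2=\|w\|^2+\Gamma^{-2}\|b\|_P^2,\qquad
\|g\|_*^2=\|g_w\|^2+\Gamma^2\|g_b\|_{P^{-1}}^2.
$$
Update (5) is a projected subgradient step in this geometry.

**Lemma A.3.** *Every sampled subgradient satisfies $\|g\|_*^2\le6\Gamma^2S+3\Gamma^2M\langle g_b,\mathbf 1\rangle$.*

*Proof.* Recall that $\lambda\|w\|\le G$. In case (L), $\|g_w\|\le2G$ and $\|g_b\|_{P^{-1}}^2\le K$, which suffices.

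In case (R), $\Gamma=G$. Put $a_k=(c_k/\alpha_k)\mathbf 1\{\ell+b_k>0\}$ and $a=\sum_ka_k\le\kappa$. Then $g_w=\lambda w+a\nabla\ell$ and $g_{b,k}=a_k-c_k$. Therefore
$$
\|g_w\|^2\le2G^2(1+\kappa a),\qquad
\|g_b\|_{P^{-1}}^2\le\sum_k\frac{a_k^2+c_k^2}{p_k}\le\kappa a+\kappa.
$$
Substitute $a=1+\langle g_b,\mathbf 1\rangle$ and use $\kappa\ge1$. ∎

### A.3 Convergence bound

*Proof of Theorem 3.1.* By (4), we may assume $T\ge2\chi^2S$. Consider one epoch, and condition on its input and refitting sample. Take $\delta$ from Lemma A.2 and set $\eta=\Gamma\|\delta\|_{P^{-1}}$.

The function $J_\delta$ is continuous and $\lambda$-strongly convex. Let $w_\delta$ be its minimizer on $W$. Proposition 3.2 provides a minimizer $v_\delta=(w_\delta,b_\delta)$ of $F_\delta$ with
$$
\|b_\delta-b_0\|_P\le\Gamma\|w_\delta-w_0\|.
$$

We first bound the tilted objective. To cancel the linear term in Lemma A.3, use the shifted comparator
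$$
v^\circ=(w_\delta,b_\delta-s),\qquad s=\tfrac32\gamma\Gamma^2M\mathbf 1,\qquad
\zeta:=\|(0,s)\|_\circ=\tfrac32\gamma\Gamma M.
$$
Write $v_t=(w_t,b_t)$. Nonexpansiveness and Lemma A.3 give
$$
\begin{aligned}
\|v_{t+1}-v^\circ\|_\circ^2
&\le\|v_t-v^\circ\|_\circ^2-2\gamma\langle g,v_t-v_\delta\rangle-2\gamma\langle g_b,s\rangle+\gamma^2\|g\|_*^2\\
&\le\|v_t-v^\circ\|_\circ^2-2\gamma\langle g,v_t-v_\delta\rangle+6\gamma^2\Gamma^2S.
\end{aligned}
$$
Let $\Delta_t=F_\delta(v_t)-F_\delta(v_\delta)\ge0$. Joint convexity and unbiasedness imply
$$
\mathbb E_t\langle g,v_t-v_\delta\rangle\ge\Delta_t+\langle\delta,b_t-b_\delta\rangle
\ge\Delta_t-\eta\big(\|v_t-v^\circ\|_\circ+\zeta\big).
$$
Apply $2\gamma\eta r\le r^2/n+n\gamma^2\eta^2$ to both terms in parentheses. With $D_t=\mathbb E\|v_t-v^\circ\|_\circ^2$, this gives
$$
D_{t+1}\le(1+1/n)D_t-2\gamma\,\mathbb E\Delta_t+6\gamma^2\Gamma^2S+\zeta^2/n+2n\gamma^2\eta^2.
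$$
Moreover, $D_0\le3\|w_0-w_\delta\|^2+2\zeta^2$. Multiply the recursion by $(1+1/n)^{-t-1}\in[1/3,1]$ and sum over $t<n$:
$$
\frac{2\gamma}3\sum_{t<n}\mathbb E\Delta_t\le3\|w_0-w_\delta\|^2+3\zeta^2+6n\gamma^2\Gamma^2S+2n^2\gamma^2\eta^2.
$$
Since $\Delta_t\ge J_\delta(w_t)-J_\delta(w_\delta)$ and $\gamma n=300/\lambda$, Jensen's inequality yields
$$
\mathbb EJ_\delta(\bar w)-J_\delta(w_\delta)\le\frac{3\lambda}{200}\|w_0-w_\delta\|^2+\frac C\lambda\Big(\frac{\Gamma^2S}n+\frac{\Gamma^2M^2}{n^2}+\eta^2\Big). \tag{12}
$$

We next remove the tilt. By Proposition 3.2, $J_\delta-J$ is $\eta$-Lipschitz. Adding the two strong-convexity inequalities gives $\lambda\|w_\delta-w^\star\|^2\le\eta\|w_\delta-w^\star\|$, so $\|w_\delta-w^\star\|\le\eta/\lambda$. Consequently,
$$
\begin{aligned}
J(\bar w)-J^\star&\le J_\delta(\bar w)-J_\delta(w_\delta)+\eta\|\bar w-w_\delta\|+\frac{\eta^2}\lambda\\
&\le2[J_\delta(\bar w)-J_\delta(w_\delta)]+\frac{3\eta^2}{2\lambda},
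\end{aligned}
$$
and
$$
\|w_0-w_\delta\|^2\le\frac4\lambda[J(w_0)-J^\star]+\frac{2\eta^2}{\lambda^2}.
$$
Combine these inequalities with (12), and average over the refitting sample using Lemma A.2. Since $24/200\le1/8$,
$$
\mathbb EJ(\bar w)-J^\star\le\frac18[J(w_0)-J^\star]+\frac{C\Gamma^2}\lambda\Big(\frac Sn+\frac{M^2}{n^2}\Big).
$$

When $n$ doubles, the additive term decreases by a factor of at most four. Unrolling the recursion therefore gives a convergent geometric sum, and the initial error is bounded by (4). The last epoch has $n>T/8$, so the final error is at most
$$
\frac{C\Gamma^2}\lambda\Big(\frac ST+\frac{M^2}{T^2}\Big).
$$
Finally, $M\le S\le T$ gives (6). ∎

## B Applications and lower bounds

This appendix proves Theorems 4.1–4.3. Most lower bounds use one testing inequality.

**Lemma B.1.** *Suppose two distributions differ only in a random sign that is drawn on an event of probability $q$ and has mean $\theta$ or $-\theta$. If $0<\theta\le\frac12\min\{1,(qT)^{-1/2}\}$, every statistic $Y$ of $T$ examples satisfies*
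$$
\tfrac12\big[\Pr\nolimits_\theta(Y\le0)+\Pr\nolimits_{-\theta}(Y\ge0)\big]\ge\tfrac16.
$$

*Proof.* The Kullback–Leibler divergence between the sample laws is at most $Tq\theta\log\frac{1+\theta}{1-\theta}\le3Tq\theta^2\le3/4$. By Pinsker's inequality, the average error is at least $(1-\sqrt{3/8})/2>1/6$. ∎

### B.1 The SVM

**Lemma B.2.** *For the objective (1), fix $\|w\|\le G/\lambda$ and put $\Delta=J(w)-J^\star$. The bias $\widehat b$ selected from $n$ fresh examples as in Section 4.1 satisfies*
$$
\mathbb EF(w,\widehat b)-J(w)\le4\Delta+\frac{16}{\sqrt n}+\frac{28(1+\Lambda)}n.
$$

*Proof.* Let $u=\langle w,x\rangle$ and $h=F(w,\cdot)$. All kinks $y-u$ lie in $[-1-\Lambda,1+\Lambda]$. This interval has length $L=2+2\Lambda$ and contains both $\widehat b$ and a minimizer $b^\circ$ of $h$. The right derivative of $h$ is $q_-(b)-q_+(b)$, where
$$
q_-(b)=\Pr(y=-1,\ u+b\ge-1),\qquad q_+(b)=\Pr(y=1,\ u+b<1).
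$$

Compare $(w,b^\circ)$ with $(w/2,(b^\circ+1)/2)$. The penalty is divided by four, and each positive example's loss is halved. A negative example's loss becomes
$$
\tfrac12(3+u+b^\circ)_+\le\tfrac12(1+u+b^\circ)_++\mathbf 1\{u+b^\circ+2\ge-1\}.
$$
Thus $J^\star\le J(w)/2+q_-(b^\circ+2)$. Every example counted by $q_+(b^\circ+t)$ has loss greater than $t$ at $b^\circ$. Since $q_-$ is nondecreasing,
$$
t\,q_+(b^\circ+t)\le J(w)\le2\Delta+2q_-(b^\circ+t)\qquad(t\ge2). \tag{13}
$$

The expected excess on the event $\widehat b>b^\circ$ equals $\int_0^LI(t)\,dt$, where
$$
I(t)=(q_--q_+)\Pr(\widehat b>b^\circ+t)
$$
and $q_\pm$ are evaluated at $b^\circ+t$. The event $\widehat b>b^\circ+t$ requires a nonpositive empirical right derivative at that point. This derivative is an average of variables equal to $1$ with probability $q_-$, to $-1$ with probability $q_+$, and to $0$ otherwise. With $r=\sqrt{q_-}-\sqrt{q_+}\ge0$, Chernoff's bound gives probability at most $(1-r^2)^n$. Hence
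$$
I(t)\le(r^2+2r\sqrt{q_+})e^{-nr^2}\le\frac1n+\sqrt{\frac{q_+}n}.
$$

If $q_+\le q_-/2$, then $q_-\le12r^2$ and $I(t)\le5/n$. If $q_+>q_-/2$ and $t\ge8$, then (13) gives $q_+\le4\Delta/t$. Integrating these bounds yields
$$
\int_0^LI(t)\,dt\le\frac{5L}n+\frac8{\sqrt n}+4\sqrt{\frac{\Delta L}n}\le2\Delta+\frac8{\sqrt n}+\frac{7L}n.
$$
We used only that $\widehat b$ is an empirical minimizer in the stated interval. The substitution $(x,y,b)\mapsto(-x,-y,-b)$ therefore gives the same bound on the event $\widehat b<b^\circ$. ∎

*Proof of Theorem 4.1.* Theorem 3.1 applies with $\mathcal Z=\{1\}$ and $\chi=S=1$. For the pair, run the algorithm on half of the sample and apply Lemma B.2 to the other half. Returning $(0,0)$ always has excess at most one. This proves both upper bounds.

For the first lower bound, use $m=\lceil\Lambda\rceil$ coordinates and draw $\sigma\in\{\pm1\}^m$ uniformly. Put $\theta=\frac12\min\{1,\sqrt{m/T}\}$. To generate an example, draw a uniform index $i\le m$, a sign $s$ with mean $\theta\sigma_i$, and an independent uniform label $y$. Set $x=ysGe_i$.

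By Jensen's inequality over $y$, the bias $0$ is optimal for every $w$. Therefore
$$
J(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{i\le m}\mathbb E[(1-sGw_i)_+\mid i].
$$
Its minimizer has $w_i^\star=\sigma_i\theta G/(\lambda m)$, since $G|w_i^\star|\le1/2$ keeps every hinge in its linear region. Apply Lemma B.1 to each coordinate, conditionally on the other signs, and use (4). The average excess is at least
$$
\frac16\cdot\frac\lambda2\cdot m\Big(\frac{\theta G}{\lambda m}\Big)^2
=\frac1{48}\min\Big\{\frac\Lambda m,\frac\Lambda T\Big\}\ge\frac1{96}\min\Big\{1,\frac\Lambda T\Big\}.
$$

This bound also applies to the pair, because $F(w,b)\ge J(w)$. For the remaining term, take $x=0$ and $\mathbb Ey=\pm\theta$ with $\theta=1/(2\sqrt T)$. The optimal value is $1-\theta$, while any bias with $b\,\mathbb Ey\le0$ has value at least one. Lemma B.1 gives excess at least $1/(12\sqrt T)$. ∎

### B.2 General unpenalized features

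*Proof of Theorem 4.2.* The upper bounds follow from Theorem 3.1, or from (4) when $\chi=\infty$.

*Lower bound in (7).* Choose a basis $z_1,\dots,z_K\in\mathcal Z$ and a point $z_0=\sum_ia_iz_i\in\mathcal Z$ with $A=\|a\|_1\ge1$. Let
$$
|\theta|=\tfrac12\min\{1/A,\,1/\sqrt T\},\qquad B>\frac{G^2A^2|\theta|}{2\lambda}.
$$
Use the loss $\varphi(v;y)=|v-y|$ and the following distribution.

- With probability $1/2$, set $x=0$, $z=z_0$ and $y=sB$, where the sign $s$ has mean $\theta$.
- With probability $|a_i|/(2A)$, set $x=-G\operatorname{sign}(a_i)$, $z=z_i$ and $y=0$.

In the coordinates $t_i=\langle z_i,b\rangle$, on the region $|\langle a,t\rangle|<B$, the objective is
$$
\frac\lambda2w^2+\frac{B-\theta\langle a,t\rangle}2+\sum_i\frac{|a_i|}{2A}\,\big|t_i-G\operatorname{sign}(a_i)w\big|.
$$
The point $w=GA\theta/(2\lambda)$, $t_i=G\operatorname{sign}(a_i)w$ lies in this region. Choose the subgradient $\theta A\operatorname{sign}(a_i)\in[-1,1]$ for the $i$th absolute value. All components of the resulting joint subgradient vanish, so $w^\star=GA\theta/(2\lambda)$.

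Lemma B.1 and (4) now give
$$
\mathfrak M_T(\mathcal Z)\ge\frac{G^2}{192\lambda}\min\{1,A^2/T\}.
$$
Let $A$ approach $\chi(\mathcal Z)$. For the bounded example in Section 4.2, take $z_0=1$, $z_1=T^{-1/4}$ and $B=G^2/\lambda$.

*Lower bound in (8).* We use Theorem 3 of Jiao et al. (2018) in the following form. For $K\ge2$ and $2K\le n\le2K^2$, there is a distribution $\pi^\circ$ on $\{1,\dots,K\}$ such that estimating $\|\pi-\pi^\circ\|_1$ from $\mathrm{Poisson}(n)$ draws of an unknown $\pi$ has minimax mean squared error at least $cK/(n\log n)$.

Set $B=G^2/\lambda$ and draw a uniform sign $s$. Draw the group $k$ from $\pi$ if $s=1$, and from $\pi^\circ$ otherwise. Then draw $(x,y)$ uniformly from
$$
(0,3sB),\qquad(-G,B),\qquad(G,-B).
$$
For $|w|\le G/\lambda$, put $r=B+Gw\in[0,2B]$. On $|b_k|<3B$, group $k$ contributes the absolute loss
$$
\frac{(\pi_k+\pi_k^\circ)B}2-\frac{(\pi_k-\pi_k^\circ)b_k}6+\frac{\pi_k+\pi_k^\circ}3\max\{r,|b_k|\}.
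$$
This is minimized at $b_k=r\operatorname{sign}(\pi_k-\pi_k^\circ)$, and the minimum is global by convexity. Summing over groups gives
$$
J(w)=\frac\lambda2w^2+B+\frac{(B+Gw)(4-\|\pi-\pi^\circ\|_1)}6,
\qquad
\|\pi-\pi^\circ\|_1=4+\frac{6\lambda w^\star}G.
$$

Each example requires at most one draw from $\pi$. By (4), a learner with expected excess $\varepsilon$ therefore yields a distance estimator with mean squared error at most $72\lambda\varepsilon/G^2$ from $T$ draws. A $\mathrm{Poisson}(2T)$ sample has fewer than $T$ draws with probability at most $e^{-T/4}$. Returning zero in that case gives
$$
\frac{72\lambda}{G^2}\,\mathfrak M_T(\mathcal Z)+4e^{-T/4}\ge\frac{cK}{2T\log(2T)}.
$$
This proves (8) when $K$ exceeds an absolute constant. For the remaining values of $K$, it follows from (7). ∎

### B.3 CVaR

*Proof of Theorem 4.3.* The upper bound is Theorem 3.1 with $\chi=1$ and $S=\kappa$.

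For the lower bound, take $W=[-G/\lambda,G/\lambda]$. With probability $\alpha$, let $\ell(w;\xi)=G^2/\lambda+Gsw$, where the sign $s$ has mean $\theta$. Otherwise let $\ell=0$. The first type of loss is nonnegative on $W$, so it forms the upper $\alpha$-tail. Hence
$$
J(w)=\frac\lambda2w^2+\frac{G^2}\lambda+G\theta w,\qquad w^\star=-\frac{G\theta}\lambda.
$$
Choose $|\theta|=\frac12\min\{1,(\alpha T)^{-1/2}\}$. Lemma B.1 and (4) give expected excess at least $\frac{G^2}{48\lambda}\min\{1,1/(\alpha T)\}$ for one of the two signs of $\theta$. ∎
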